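# Asymptotically Sharp $H^\infty$ Bounds for Recursive Least Squares with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the $H^\infty$ norm $\gamma$ of the recursive-least-squares (RLS) algorithm in terms of the number $n$ of weights and a bound $\alpha$ on the normalized squared input magnitude. For inputs of constant magnitude, Hassibi and Kailath placed $\gamma$ in an interval of length two. Our interval shrinks to length zero, for fixed $n$, as $\alpha\to0$ and as $\alpha\to\infty$. The worst-case value of $\gamma^2$ in these two limits is $4+(n-1)^2\alpha^2/16+o(\alpha^2)$ and $\alpha+n-1+o(1)$, respectively. For fixed $\alpha$, the worst case lies below the Hassibi–Kailath upper bound by an amount of exact order $n^{-2/3}$. We also show that $\gamma\ge2$ for every exciting input sequence.

## 1 Introduction

Worst-case analysis of an adaptive filter asks how much error can be caused by a disturbance about which nothing is known except its energy. Consider the observations

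$$d_i=h_iw+v_i,\qquad i\ge0, \tag{1.1}$$

with known real or complex $1\times n$ inputs $h_i$, unknown weights $w$, and an arbitrary square-summable disturbance $v$. Given $\mu>0$, the RLS algorithm computes

$$w_i=w_{i-1}+\frac{P_ih_i^*}{r_i}(d_i-h_iw_{i-1}),\qquad w_{-1}=0, \tag{1.2}$$

where

$$P_i=\Big(\mu^{-1}I+\sum_{j<i}h_j^*h_j\Big)^{-1},\qquad a_i=h_iP_ih_i^*,\qquad r_i=1+a_i .$$

Let $T$ map $(\mu^{-1/2}w,v)$ to the prediction errors $e_i=h_i(w-w_{i-1})$. The $H^\infty$ norm of RLS is the norm $\gamma$ of this operator:

$$\gamma^2=\sup_{(w,v)\ne0}\frac{\|e\|^2}{\mu^{-1}|w|^2+\|v\|^2}. \tag{1.3}$$

We call the inputs *exciting* if $\sum_i|h_i|^2=\infty$. For such inputs, and for $\mu\sup_i|h_i|^2<1$, the LMS algorithm attains the smallest possible $H^\infty$ norm, which is one [3]. For RLS the basic result is the following.

**Theorem 1.1 (Hassibi and Kailath [1])** *With $r=\sup_i r_i$,*

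$$\sqrt r-1\le\gamma\le\sqrt r+1 .$$

*In particular, $\gamma\le1+\sqrt{1+\alpha}$ if $\mu|h_i|^2\le\alpha$ for all $i$.*

Bounds of this kind are developed for Kalman and Wiener filters in [2,4]. The later analyses [5,6] give additive guarantees, in which the error is compared with a reference loss. For scalar inputs of constant magnitude, $TT^*$ is, up to unimodular factors, the Hilbert $L$-matrix, whose norm was determined in [7,8]. We return to that case in Section 3.

Theorem 1.1 leaves a gap of two between its bounds, and it does not involve $n$. When $\mu$ is small, it does not even decide whether RLS is less robust than LMS. In this note we find the best lower bound in terms of $r$ for exciting inputs with $n\ge2$. We also give upper bounds for bounded inputs that are asymptotically sharp for small $\alpha$, for large $\alpha$, and in order of magnitude for large $n$. The upper bounds hold over an infinite horizon and need no knowledge of the data beyond $\alpha$ and $n$.

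## 2 $H^\infty$ Bounds

All proofs are given in the Appendix.

**Theorem 2.1 (Upper Bounds)** *Let $\alpha>0$, and suppose that $\mu|h_i|^2\le\alpha$ for all $i$.*

*(a) If $\alpha\ge8$, then*

$$\gamma^2\le\alpha+n-1+\frac{4n}{\alpha}.$$

*(b) If $\alpha\le1$, then*

$$\gamma^2\le4+\frac1{16}\Big(\sum_ia_i^2\Big)^2\le4+\frac{n^2\alpha^2(1+\alpha)^2}{16}.$$

*If in addition $n=1$, then $\gamma\le2$.*

*(c) For every $\alpha$ there is a constant $c(\alpha)>0$, independent of $n$ and of the inputs, such that*

$$\gamma^2\le\big(1+\sqrt{1+\alpha}\big)^2-c(\alpha)\,n^{-2/3}.$$

The next result does not require bounded inputs.

**Theorem 2.2 (Lower Bound)** *For all inputs, $\gamma\ge\sqrt{r-1}$. For exciting inputs,*

$$\gamma\ge1+\liminf_{i\to\infty}\sqrt{r_i}\ge2 .$$

*For given $n\ge2$ and $1<r<\infty$, the values of $\gamma$ over all exciting inputs with $\sup_ir_i=r$ fill exactly the interval*

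$$\Big[\max\{2,\sqrt{r-1}\},\ \sqrt r+1\Big].$$

Thus the upper bound of Theorem 1.1 can be improved only by using more information than $r$. When the inputs have constant magnitude, they are exciting and $r=1+\alpha$, so the old and new bounds can be compared directly.

**Corollary 2.1 (Inputs of Equal Length)** *If $\mu|h_i|^2=\alpha>0$ for all $i$, then*

$$\alpha\le\gamma^2\le\alpha+n-1+4n/\alpha\qquad(\alpha\ge8),$$

$$4\le\gamma^2\le4+n^2\alpha^2(1+\alpha)^2/16\qquad(\alpha\le1).$$

To describe the accuracy of Theorem 2.1, let $\Gamma_n(\alpha)$ be the supremum of $\gamma$ over all $n$-dimensional inputs with $\mu|h_i|^2\le\alpha$. Restricting to exciting inputs does not change it, since every finite sequence has an exciting continuation.

**Theorem 2.3 (Worst-Case Norm)** *The following hold for real inputs and for complex inputs.*

*(a) For fixed $n$ and $\alpha\to\infty$,*

$$\Gamma_n(\alpha)^2=\alpha+n-1+O(\alpha^{-1/2}).$$

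*(b) For fixed $n$ and $\alpha\to0$,*

$$\Gamma_n(\alpha)^2=4+\frac{(n-1)^2}{16}\alpha^2+o(\alpha^2).$$

*(c) For fixed $\alpha>0$, with constants depending only on $\alpha$,*

$$\big(1+\sqrt{1+\alpha}\big)^2-\Gamma_n(\alpha)^2\asymp n^{-2/3}.$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants. The proofs also allow $n$ and $\alpha$ to vary together.

**Corollary 2.2 (Uniform Orders)** *For all $n\ge2$, with absolute constants,*

$$\Gamma_n(\alpha)^2-\alpha\asymp\min\{n,\sqrt\alpha\}\qquad(\alpha\ge1),$$

$$\Gamma_n(\alpha)^2-4\asymp\min\{n^2\alpha^2,\alpha\}\qquad(0<\alpha\le1).$$

Under the conditions for LMS optimality stated above, RLS therefore has at least four times the worst-case energy gain of LMS, however small $\mu$ is. Corollary 2.2 also shows when the correction term supplied by Theorem 1.1 has the right order. For $n\ge2$, this happens only when $n$ is at least of order $\max\{\alpha^{1/2},\alpha^{-1/2}\}$.

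## 3 Example

Take scalar inputs $h_i=\pm1$, as in [1]. By Lemma A.1 below, $TT^*$ is unitarily equivalent to the matrix with entries $1/(\max\{i,j\}+\mu^{-1})$. This matrix has norm $4$ for $\mu\le2$ [7], and the precise threshold is $\mu\approx2.86$ [8]. The values below two reported in [1] for fifty samples thus reflect the short horizon. Theorems 2.1 and 2.2 show that $\gamma=2$ for *every* exciting scalar sequence with $\mu|h_i|^2\le1$.

Table 3.1 includes vector inputs as well. Each row applies to all sequences with $\mu|h_i|^2=\alpha$.

| $n$ | $\alpha$ | Theorem 1.1 | Theorems 2.1 and 2.2 |
|---|---|---|---|
| 1 | 0.9 | [0.378, 2.379] | exactly 2 |
| 1 | 10 | [2.316, 4.317] | [3.162, 3.225] |
| 4 | 0.1 | [0.048, 2.049] | [2, 2.004] |
| 4 | 100 | [9.049, 11.050] | [10, 10.157] |
| 16 | 10000 | [99.004, 101.005] | [100, 100.076] |

Table 3.1: Intervals containing the infinite-horizon norm $\gamma$, rounded outward.

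## Appendix: Proofs

Rescaling $h_i$ and $w$, we assume $\mu=1$. Zero inputs have no effect and may be deleted. Write $\rho_i=\sqrt{r_i}$.

### A.1 A dual quadratic form

For a finite sequence $x=(x_0,\dots,x_{N-1})$, define

$$q_i=\sum_{j<i}h_j^*x_j,\qquad c_i=h_iP_iq_i,\qquad E_i=q_i^*P_iq_i,\qquad u_i=\frac{x_i-c_i}{\rho_i}.$$

Put $Q(x)=\sum_{i<N}Q_i$, where

$$Q_i=a_i|x_i|^2+2\operatorname{Re}\bar x_ic_i=(1+\rho_i^2)|x_i|^2-2\rho_i\operatorname{Re}\bar x_iu_i. \tag{A.1}$$

The energy identity in the next lemma is the online ridge regression identity of [6], which is traced there to [9]. The trace estimate is of the elliptical-potential type; see [10].

**Lemma A.1 (Dual Form)** *The matrix $G=TT^*$ has entries $G_{ij}=h_iP_ih_j^*$ for $i\ge j$, and $\gamma^2=\sup_{N,\,x\ne0}Q(x)/\|x\|^2$. Moreover,*

$$E_{i+1}-E_i=|x_i|^2-|u_i|^2,\qquad |c_i|^2\le a_iE_i. \tag{A.2}$$

*If $|h_i|^2\le\alpha$, then*

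$$\delta_i:=\operatorname{tr}P_i-\operatorname{tr}P_{i+1}\ge\frac{a_i^2}{\alpha r_i},\qquad\sum_{j<i}|G_{ij}|^2\le\frac{a_i(\alpha-a_i)}{\alpha}. \tag{A.3}$$

*Proof.* We have $e_i=h_iP_i(w-\sum_{j<i}h_j^*v_j)$. For $i\ge j$ this gives $G_{ij}=h_iP_iP_j^{-1}P_jh_j^*=h_iP_ih_j^*$. Hence $Q(x)=x^*Gx=\|T^*x\|^2$.

The recursion $P_{i+1}=P_i-P_ih_i^*h_iP_i/r_i$ gives

$$E_{i+1}=E_i+Q_i-|c_i+a_ix_i|^2/r_i,$$

which rearranges to the identity in (A.2). The inequality in (A.2) is Cauchy–Schwarz.

Finally, $r_i\delta_i=h_iP_i^2h_i^*\ge a_i^2/\alpha$ by Cauchy–Schwarz, and

$$\sum_{j<i}|G_{ij}|^2=h_iP_i(P_i^{-1}-I)P_ih_i^*=a_i-h_iP_i^2h_i^*. \qquad\square$$

We shall also use $\sum_i\delta_i\le n$ and $\prod_{i<N}r_i=\det P_N^{-1}$. The next lemma is a storage-function argument of the usual bounded-real kind.

**Lemma A.2 (Dissipation)** *(i) Let $\lambda,\nu\ge0$ and $M=b-a_i-\lambda a_i/r_i$. If $M(\lambda+\nu r_i)\ge(r_i+\lambda)^2/r_i$, then*

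$$Q_i+\lambda(E_{i+1}-E_i)\le b|x_i|^2+\nu|c_i|^2.$$

*(ii) Let $p(z)=z^2-bz+b$, and let $z_0\ge\dots\ge z_N\ge1$. Put $D_i=b+a_i(b-a_i-z_{i+1})$. If*

$$(z_i-z_{i+1})D_i\ge a_i\big(p(z_{i+1})+a_iz_{i+1}\big)\qquad(i<N), \tag{A.4}$$

*then $Q(x)\le b\|x\|^2$.*

*Proof.* In (i), the right side minus the left side is

$$M|x_i|^2-2(1+\lambda/r_i)\operatorname{Re}\bar x_ic_i+(\nu+\lambda/r_i)|c_i|^2 .$$

The hypothesis makes the diagonal coefficients positive and the determinant nonnegative.

For (ii), take $\lambda=z_{i+1}-1$ and $\nu=(z_i-z_{i+1})/a_i$. Then

$$r_iM=D_i,\qquad (r_i+\lambda)^2/r_i-\lambda M=p(z_{i+1})+a_iz_{i+1},$$

so (A.4) is the hypothesis of (i). Using $|c_i|^2\le a_iE_i$, we obtain

$$Q_i+(z_{i+1}-1)E_{i+1}-(z_i-1)E_i\le b|x_i|^2.$$

Sum over $i$, noting that $E_0=0$ and $E_N\ge0$. $\square$

### A.2 Proof of Theorem 2.1

**Part (a).** By increasing $\alpha$ slightly and passing to the limit, we may assume that $a_i<\alpha$ for all $i$. Put

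$$\lambda=2/\alpha,\qquad\kappa=1+4/\alpha,\qquad b_*=\alpha-\kappa+\kappa/\alpha+\lambda .$$

At step $i$ we apply Lemma A.2(i) with

$$b=b_*+\kappa\delta_i,\qquad\nu=\frac{\kappa a_i}{r_i(\alpha-a_i)}.$$

By (A.3), $\delta_i\ge(a_i-1)/\alpha$. Since $a_i/r_i\le1$, it follows that $M\ge(1-\kappa/\alpha)(\alpha-a_i)$. Therefore

$$M(\lambda+\nu r_i)\ge(1-\kappa/\alpha)\big(2+(1+\lambda)a_i\big).$$

For $\alpha\ge8$ we have

$$(1-\kappa/\alpha)(1+\lambda)=1+\frac{\alpha^2-6\alpha-8}{\alpha^3}\ge1,\qquad2(1-\kappa/\alpha)\ge\frac{13}8\ge(1+\lambda)^2 .$$

Thus $M(\lambda+\nu r_i)\ge a_i+(1+\lambda)^2\ge(r_i+\lambda)^2/r_i$, as the lemma requires.

The two estimates in (A.3) together give $\nu|c_i|^2\le\kappa\delta_i\sum_{j<i}|x_j|^2$. Summing over $i$,

$$Q(x)\le b_*\|x\|^2+\kappa\sum_i\delta_i\sum_{j\le i}|x_j|^2\le(b_*+\kappa n)\|x\|^2 .$$

Finally, $b_*+\kappa n=\alpha+\kappa(n-1)+(\kappa+2)/\alpha\le\alpha+n-1+4n/\alpha$.

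**Part (b).** By (A.3), $\sum_ia_i^2\le n\alpha(1+\alpha)$. Let $\sigma$ be any positive number with $\sigma\ge\sum_ia_i^2$. Define $t>0$ by $8\sinh t=\sigma$, and put

$$b=4\cosh^2t=4+\sigma^2/16.$$

The roots of $p$ are $z_\pm=1+e^{\pm2t}$, and $z_+/z_-=e^{2t}$. Set

$$z_i=z_-\exp\Big(\frac1b\sum_{j=i}^{N-1}a_j^2\Big). \tag{A.5}$$

Since $\sigma/b=2\sinh t/\cosh^2t\le2t$, every $z_i$ lies in $[z_-,z_+]$. Hence $p(z_{i+1})\le0$. Also $b-z_{i+1}\ge z_->1\ge a_i$, so $D_i\ge b$. As $z_i-z_{i+1}\ge z_{i+1}a_i^2/b$, condition (A.4) holds, and $\gamma^2\le b$.

If $n=1$, take instead $b=4$ and $z_i=2+2P_i$. Write $a=a_i\le1$ and $y=2P_i\in[2a,2]$. Since $P_{i+1}=P_i/(1+a)$, condition (A.4) becomes

$$y(4+a-a^2)-y^2-2a(1+a)\ge0 .$$

The left side is concave in $y$. Its values at $y=2a$ and $y=2$ are $2a(1-a)(3+a)$ and $4(1-a^2)$, both nonnegative.

**Part (c).** Let $\|x\|=1$, and put

$$\rho=\sqrt{1+\alpha},\qquad\Delta=(1+\rho)^2-Q(x),\qquad y_i=u_i+\rho_ix_i/\rho.$$

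By (A.2), $\|u\|^2=1-E_N$. Completing the square in (A.1) gives

$$\Delta=(1+1/\rho)\sum_i(\alpha-a_i)|x_i|^2+\rho\|y\|^2+\rho E_N .$$

In particular, $\sum_i(\alpha-a_i)|x_i|^2\le\Delta$ and $\|y\|^2\le\Delta$. Since $(1-\rho_i/\rho)^2\le\alpha-a_i$, we get $\|x+u\|\le2\sqrt\Delta$. For every $j$, (A.2) then yields

$$E_j\le\|x+u\|\,\|x-u\|\le4\sqrt\Delta .$$

Put $\theta=n^{-1/3}$. Divide the indices into consecutive blocks, ending a block as soon as the sum of $|x_i|^2$ over it reaches $\theta$. There are at most $1/\theta$ blocks after the first. For $i$ in the block starting at $j$, write $c_i=c_i'+c_i''$ with $c_i'=h_iP_iq_j$.

Applying (A.2) to $(x_0,\dots,x_{j-1},0,\dots,0)$ shows that the sum of $|c_i'|^2$ over this block is at most $\rho^2E_j$. This is zero for the first block. The term $c_i''$ involves only $x_j,\dots,x_{i-1}$, whose energy is less than $\theta$. With (A.3), we conclude that

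$$\|c'\|^2\le4\rho^2\sqrt\Delta/\theta,\qquad|c_i''|^2\le\theta(\alpha-a_i).$$

Let $J=\{i<N:a_i\ge\alpha/2\}$. By (A.3), $|J|\le(2+4/\alpha)n$. From $c_i=(1+\rho_i^2/\rho)x_i-\rho_iy_i$ we have $|x_i|\le|c_i'|+|c_i''|+\rho|y_i|$. Multiplying by $|x_i|$, summing over $J$ and using Cauchy–Schwarz gives

$$1-\frac{2\Delta}\alpha\le\sum_{i\in J}|x_i|^2\le2\rho\,\Delta^{1/4}\theta^{-1/2}+\sqrt{\theta|J|\Delta}+\rho\sqrt\Delta .$$

Hence $K=n^{2/3}\Delta$ satisfies

$$1\le2K/\alpha+2\rho K^{1/4}+\big(\sqrt{2+4/\alpha}+\rho\big)\sqrt K .$$

This bounds $K$ below by a positive number depending only on $\alpha$. $\square$

### A.3 Proof of Theorem 2.2

The diagonal entries of $G$ are $r_i-1$, so $\gamma^2\ge r-1$.

Suppose the inputs are exciting. Fix $k$ and consider sequences $x$ supported on $k\le i<N$. On these coordinates the map $A:x\mapsto u$ is lower triangular with diagonal entries $1/\rho_i$. By (A.2),

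$$x^*(I-A^*A)x=q_N^*P_Nq_N,$$

so $I-A^*A$ is positive semidefinite of rank at most $n$. With $W=(I+A)^{-1}$, the same is true of

$$W+W^*-I=W^*(I-A^*A)W .$$

The trace of this matrix is $\sum_{i=k}^{N-1}(\rho_i-1)/(\rho_i+1)$. It tends to infinity with $N$, because

$$\prod_{i<N}\rho_i^2=\det P_N^{-1}\ge1+\sum_{i<N}|h_i|^2\to\infty.$$

Since the rank stays bounded, $\|W\|\to\infty$. For each $\eta\in(0,1)$ we can therefore find $N$ and a unit vector $x$ with $\|x+u\|\le\eta$.

Put $K^2=\sum_i(1+\rho_i)^2|x_i|^2$. By (A.1),

$$Q(x)=K^2-2\operatorname{Re}\sum_i\rho_i\bar x_i(x_i+u_i)\ge K^2-2K\eta .$$

Here $K\ge1+\inf_{i\ge k}\rho_i$, and the right side is increasing in $K\ge2$. Letting $\eta\to0$ and then $k\to\infty$ proves the lower bound.

Together with Theorem 1.1, this confines $\gamma$ to the stated interval. To fill the interval, take $h_0$ of length $\sqrt{r-1}$ along the first coordinate and all later inputs along the second. Then $G$ is block diagonal, and $\gamma=\max\{\sqrt{r-1},\gamma'\}$, where $\gamma'$ is the norm for the later scalar sequence.

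For any $r'\in(1,r]$, geometrically growing scalar inputs give $r_i\equiv r'$. The lower bound just proved and Theorem 1.1 then give $\gamma'=1+\sqrt{r'}$. Constant scalar inputs with $|h_i|^2=\min\{1,r-1\}$ give $\gamma'=2$, by the lower bound and Theorem 2.1(b). Thus $\gamma'$ takes every value in $[2,1+\sqrt r]$. $\square$

### A.4 Proof of Theorem 2.3

Let $f_0,\dots,f_{n-1}$ be the coordinate vectors. All inputs constructed below are real.

**Part (a).** The upper estimate is Theorem 2.1(a), and $\Gamma_1(\alpha)^2\ge\alpha$ by Theorem 2.2. It suffices to prove that

$$\Gamma_n(\alpha)^2\ge\alpha+m-5m^2/\sqrt\alpha\qquad(\alpha\ge1,\ 1\le m\le n-1). \tag{A.6}$$

Work in the span of $f_0,\dots,f_m$. Put $\beta=\alpha^{-1/2}$ and $t=\sqrt{\beta/(1+\alpha)}$. Use inputs of length $\sqrt\alpha$ in the following directions: first $f_0$, then $f_0-t(f_1+\dots+f_m)$ repeated $K$ times, and then $f_1,\dots,f_m$ in turn.

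Let $K\to\infty$. In the limit, the repeated input restricts the weights to the range of $V:y\mapsto(t\mathbf1^*y,y)$, where $\mathbf 1$ is the $m$-vector of ones. Let $\Lambda_j$ be the $m\times m$ diagonal matrix whose first $j-1$ diagonal entries are $1/(1+\alpha)$ and whose other diagonal entries are $1$. Just before the input in direction $f_j$, $j\ge1$, the matrix $P$ tends to

$$V(\Lambda_j^{-1}+\beta\mathbf1\mathbf1^*)^{-1}V^*=V(\Lambda_j-\beta\theta_j\Lambda_j\mathbf1\mathbf1^*\Lambda_j)V^*,$$

where $\theta_j=1/(1+\beta\operatorname{tr}\Lambda_j)\in[1-\beta m,1]$.

Label the first time by $0$ and the last $m$ times by $1,\dots,m$. The corresponding entries of $G$ have limits

$$G_{00}=\alpha,\quad G_{j0}=\alpha t\theta_j,\quad G_{jj}=\alpha(1-\beta\theta_j),\quad G_{jk}=-\frac{\alpha\beta\theta_j}{1+\alpha}\quad(1\le k<j).$$

Take $x$ equal to $1$ at the first time, $t/\beta$ at the last $m$ times, and zero elsewhere. With $\eta=m/\sqrt\alpha$, the limiting quotient satisfies

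$$\frac{Q(x)}{\|x\|^2}-\alpha\ge m\,\frac{\alpha(1-2\beta m)-m}{1+\alpha+m/\beta}=m\,\frac{1-2\eta-m/\alpha}{1+\eta+1/\alpha}.$$

The last numerator is at least $1-3\eta$, and the last denominator lies in $[1,1+2\eta]$. Their quotient is at least $1-5\eta$, which proves (A.6).

**Part (b), upper estimate.** We already know that $\Gamma_1(\alpha)=2$ for $\alpha\le1$. Let $n\ge2$ and $\alpha\le1$, and fix $\eta\in(0,1)$. Let $k$ be the first index at most $N$ with $\operatorname{tr}P_k\le n-1+\eta$, or let $k=N$ if there is none.

The eigenvalues of $P_{k-1}$ lie in $(0,1]$, so $\det P_{k-1}\ge1-\operatorname{tr}(I-P_{k-1})>\eta$. Using also (A.3),

$$\sum_{i<k}a_i\le\prod_{i<k}r_i\le\frac2\eta,\qquad\sum_{k\le i<N}a_i^2\le\sigma:=\alpha(1+\alpha)(n-1+\eta).$$

Put $b=4+\sigma^2/16$. For $i\ge k$ define $z_i$ by (A.5), so that (A.4) holds as before. For $i<k$ put $z_i=z_{i+1}+\alpha a_i$.

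With constants depending only on $n$ and $\eta$, we have $z_\pm=2+O(\alpha)$ and $z_i=2+O(\alpha)$. Hence $p(z_i)=O(\alpha^2)$ and $D_i=4+O(\alpha)$. For $i<k$, the left side of (A.4) is $a_i(4\alpha+O(\alpha^2))$, and the right side is at most $a_i(2\alpha+O(\alpha^2))$. Thus $\Gamma_n(\alpha)^2\le b$ for all sufficiently small $\alpha$. Since $\eta$ is arbitrary, the upper estimate follows.

**Part (b), lower estimate.** We insert $n-1$ rounds of inputs into the middle of a near-extremal sequence for Hardy's inequality [11]. Each round will add almost $\alpha/2$ to $Q(x)-4\|x\|^2$. Throughout, $\alpha\le1$.

*Coordinates.* We maintain a factorization $P_i^{-1}=B_iB_i^*$ with $B_0=I$, and put $\phi_i=B_i^{-1}q_i$. Given a real unit vector $s$ and $a>0$, the input $h_i^*=\sqrt a\,B_is$ has $a_i=a$. It is admissible if $a|B_is|^2\le\alpha$. With $C=I+(\rho_i-1)ss^*$, we may take

$$B_{i+1}=B_iC,\qquad c_i=\sqrt a\,s^*\phi_i,\qquad\phi_{i+1}=C^{-1}(\phi_i+\sqrt a\,x_is). \tag{A.7}$$

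Call $I+(\theta-1)ss^*$, $\theta>1$, a *stretch* by the factor $\theta$. Right multiplication of $B$ by any stretch can be carried out in finitely many small admissible steps. These steps have $\prod r_i=\theta^2$, and hence $\sum a_i\le\theta^2-1$.

*Holding $\phi$ fixed.* Suppose $\phi_i=f_0$, and choose $x_i=c_i/(1+\rho_i)$. Then (A.7) gives $\phi_{i+1}=f_0$, and

$$|x_i|^2\le a_i/4,\qquad Q_i-4|x_i|^2=|c_i|^2\,\frac{a_i(\rho_i+3)}{(1+\rho_i)^3}\ge\frac{a_i|c_i|^2}{2r_i}. \tag{A.8}$$

We use this choice of $x_i$ throughout the rounds.

*Round $j$, for $1\le j\le n-1$.* All earlier stretches will have directions in the span of $f_0,\dots,f_{j-1}$, so the round starts with $Bf_j=f_j$. Fix an integer $L\ge4$, and put

$$\varepsilon=\frac{\pi}{2L},\qquad\tau=\Big(\frac{\cos\varepsilon}{\cos2\varepsilon}\Big)^L.$$

Then $\tau\ge1$, and $\tau\to1$ as $L\to\infty$.

We first use the familiar device of turning a vector by many contractions with little loss of length, as in a chain of polarizers. In the plane of $f_0$ and $f_j$, consider a vector at angle $2\varepsilon$ to the line $s^\perp$. The inverse of the stretch along $s$ by $\tan2\varepsilon/\tan\varepsilon$ turns this vector by $\varepsilon$ toward that line, and multiplies its length by $\cos2\varepsilon/\cos\varepsilon$. Thus $L$ suitable inverse stretches carry $f_j$ to $f_0/\tau$. Equivalently, a product of $L$ stretches carries $f_0$ to $\tau f_j$. Multiply $B$ on the right by this product. Afterward $|Bf_0|^2=\tau^2$.

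Next take $s=f_0$ and inputs of the full length $\sqrt\alpha$. If $g=|B_if_0|^2$, then $a_i=\alpha/g$, and the step increases $g$ by $\alpha$. Since $|c_i|^2=a_i$, (A.8) gives

$$Q_i-4|x_i|^2\ge\frac\alpha2\Big(\frac1g-\frac1{g+\alpha}\Big).$$

End the round as soon as $g\ge L\tau^2$. These last steps have $\sum a_i\le L$.

The $n-1$ rounds together therefore contribute at least

$$S=\frac{(n-1)\alpha}{2\tau^2}\Big(1-\frac1L\Big)$$

to $Q(x)-4\|x\|^2$. They contribute at most $C_Ln$ to $\|x\|^2$, where $C_L$ depends only on $L$.

*The beginning and the end.* Let $\psi$ be real and continuous on $[-R,R]$ and smooth on each half, with $\psi(0)=1$ and $\psi(\pm R)=0$. Before the rounds we traverse a uniform grid on $[-R,0]$, and after them a uniform grid on $[0,R]$.

On a grid of mesh $\ell$, use $s=f_0$ and $\rho_i=e^{\ell/2}$. These inputs are admissible when the mesh is small enough. At the grid point $t$, take

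$$x_i=\frac{\rho_i\psi(t+\ell)-\psi(t)}{\sqrt{a_i}}=\sqrt\ell\,\big(\psi'(t)+\psi(t)/2+O(\ell)\big).$$

By (A.7), $\phi_i=\psi(t)f_0$ and $c_i=\sqrt{a_i}\,\psi(t)$. In particular, the rounds begin with $\phi=f_0$.

As the meshes tend to zero, these two stages contribute $\int(\psi'^2+\psi^2/4)$ to $\|x\|^2$ and $\int\psi^2$ to $Q(x)$, because $\int\psi\psi'=0$. Their contribution to $Q(x)-4\|x\|^2$ is thus $-4\int\psi'^2$.

Choose $\psi(t)=(e^{-k|t|}-e^{-kR})/(1-e^{-kR})$ with $k=S/8$, and let $R\to\infty$. Then $\int\psi'^2\to k$ and $\int\psi^2\to1/k$, so

$$\Gamma_n(\alpha)^2-4\ge\frac{S-4k}{k+1/(4k)+C_Ln}=\frac{S^2}{4+S^2/4+2C_LnS}. \tag{A.9}$$

Divide by $\alpha^2$, let $\alpha\to0$, and then let $L\to\infty$. The right side tends to $(n-1)^2/16$.

**Part (c).** One direction is Theorem 2.1(c). For the other it suffices to treat large $n$. We construct the inputs by spectral factorization. Put $\rho=\sqrt{1+\alpha}$, $\varepsilon=n^{-2/3}$ and $\iota=\sqrt{-1}$. Implied constants depend only on $\alpha$.

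For $0\le\ell\le\log\rho$, define

$$\chi(\zeta)=\frac{\ell+2\pi}2(1+\zeta^2)+\frac\pi2(3\zeta+\zeta^3).$$

Then $\chi(-1)=\ell$, $\chi(\iota)=\iota\pi$, and

$$\operatorname{Re}\chi(e^{\iota\theta})=\cos^2\theta\,\big(\ell+2\pi(1+\cos\theta)\big)\ge0 .$$

Set

$$\zeta(z)=\frac{z-(1-\varepsilon)}{1-(1-\varepsilon)z},\qquad F(z)=e^{-\chi(\zeta(z))}.$$

Both $F$ and $1/F$ are analytic on the closed unit disc and have real Taylor coefficients. Also $|F|\le1$ there. On the unit circle,

$$|F|^{-2}\le e^{2\ell}\big(1+C_0(1+\operatorname{Re}\zeta)\big)$$

for an absolute constant $C_0$. The mean of $1+\operatorname{Re}\zeta$ over the circle is $1+\zeta(0)=\varepsilon$. For large $n$ we may therefore choose $\ell$ by $e^{2\ell}(1+C_0\varepsilon)=1+\alpha$. Then

$$\|1/F\|_{H^2}^2\le1+\alpha,\qquad\rho':=1/F(0)=\rho+O(\varepsilon).$$

Let $A$ be the $n\times n$ lower triangular Toeplitz matrix with symbol $F$. It is a contraction, and its inverse has symbol $1/F$. Hence $A^{-1}A^{-*}-I$ is positive semidefinite, with diagonal entries at most $\alpha$. Write it as $HH^*$ with $H$ real and square, and use the rows of $H$ as inputs.

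By (A.2),

$$\|u\|^2=\|x\|^2-x^*H(I+H^*H)^{-1}H^*x=x^*(I+HH^*)^{-1}x=\|Ax\|^2.$$

Both $A$ and the map $x\mapsto u$ are lower triangular with positive diagonal. Uniqueness of the triangular factorization gives $u=Ax$ and $\rho_i=\rho'$. For a unit vector $x$ and $X(z)=\sum_jx_jz^j$, (A.1) becomes

$$Q(x)=(1+\rho')^2-2\rho'\int(1+\operatorname{Re}F)|X|^2,$$

where the integral is the mean over the unit circle.

Let $z_0$ be the point of the circle with $\zeta(z_0)=\iota$. The function $1+\operatorname{Re}e^{-\chi}$ is nonnegative on the circle and vanishes at $\iota$. Its second derivative is bounded uniformly in $\ell$, so it is $O(|\zeta-\iota|^2)$. Since $|\zeta(z)-\iota|\le2|z-z_0|/\varepsilon$,

$$1+\operatorname{Re}F(z)=O\big(\varepsilon^{-2}|z-z_0|^2\big).$$

Take the classical sine window, with $x_j$ proportional to $z_0^{-j}\sin\frac{\pi(j+1)}{n+1}$. Then

$$\int|z-z_0|^2|X|^2=2-2\cos\frac\pi{n+1}\le\frac{\pi^2}{n^2}.$$

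A complex test vector is legitimate for real data too, since $G$ is real symmetric. We conclude that

$$\Gamma_n(\alpha)^2\ge(1+\rho)^2-O\big(\varepsilon+(\varepsilon n)^{-2}\big)=(1+\rho)^2-O(n^{-2/3}). \qquad\square$$

### A.5 Proof of Corollary 2.2

The upper estimates follow from Theorems 1.1 and 2.1(a,b).

For the lower estimate with $\alpha\ge100$, take $m=\min\{n-1,\lfloor\sqrt\alpha/10\rfloor\}$ in (A.6). This gives $\Gamma_n(\alpha)^2-\alpha\ge m/2$.

For $1\le\alpha\le100$, two equal inputs of length $\sqrt\alpha$ give $G_{00}=\alpha$ and $G_{10}=\alpha/(1+\alpha)\ge1/2$. Hence $\Gamma_n(\alpha)^2\ge\sqrt{\alpha^2+1/4}$, which exceeds $\alpha$ by at least a positive absolute constant in this range.

For $\alpha\le1$, take $L=4$ in (A.9). Then $S\asymp n\alpha$, and the right side is at least a constant multiple of $n^2\alpha^2/(1+n^2\alpha)\asymp\min\{n^2\alpha^2,\alpha\}$. $\square$
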